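# Consistency and Stability in Bayesian Adaptive Control: A Zero–One Law for Systems with Positive Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns its model online must identify the plant while keeping it stable. We determine when both tasks can be accomplished for fully observed, discrete-time nonlinear systems with a continuous, strictly positive transition density and an identifiable parameter in a σ-compact metric space. Stability means that a continuous coercive stage cost has a finite long-run average. We prove a zero–one law. Either one deterministic controller almost surely stabilizes every plant in the family and consistently estimates its parameter, or, for every $\delta>0$, there are a prior and an initial state under which every controller is unstable with probability at least $1-\delta$. The first case is characterized by a reachability condition together with a countable cover by ambiguity sets of finite worst-case value at risk. No growth, matching or excitation condition is imposed. In this setting, therefore, stabilizability under every prior implies stabilizability at every parameter, consistency can always be added to stability, and stabilizability is a local property of the parameter space. Among Polish parameter spaces, σ-compactness is exactly the condition under which the law holds for all such systems. The results concern existence and give no convergence rates or efficient algorithms.

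## I. Introduction

Learning-based Model Predictive Control (MPC) updates a model from closed-loop data and uses it to choose the next input. Its analysis faces a circularity: the model is learned only if the trajectory is informative, and the trajectory stays under control only if the model is adequate.

Li, Lin, Zhou and Zhang [1] study this problem for nonlinear systems with a strictly positive transition density. They give a condition on the trajectory for posterior consistency over a countable parameter space, and they analyze the stability of a risk-averse controller assuming that condition. They leave open the design of a controller that secures both properties [1, Section VI-D, Remark 2]. Their countable parameter space is intended as an approximation to a continuous one.

Recent guarantees for continuous parameters use additional structure. Time-average stability is proved in [2] under linear growth of model differences, model inversion and a minimum-phase condition. In [3], consistency is added to stability under an excitation condition.

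Some restriction is unavoidable. Guo [4], [5] showed that a scalar plant with an unknown Gaussian coefficient and a nonlinearity of degree $b$ is stabilizable exactly when $b<4$. Further limits are known for other scalar structures [6]–[8]. Characterizing the capability of feedback for general multidimensional systems is listed as an open problem in [5].

Bayesian guarantees also leave a gap. They hold for almost every parameter under the prior [9], [10], and the exceptional set can be nonempty [11]. Even if each prior admits a successful controller, it is unclear whether one controller succeeds at every parameter. A minimax theorem does not decide this, because the probability of stability lacks the required semicontinuity. Section VII shows that the implication can in fact fail.

This paper answers both existence questions under Assumptions III.1 and III.2: a positive continuous kernel, an identifiable parameter, a continuous coercive cost and a σ-compact parameter space. Its contributions are:

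- (i) *A zero–one law.* If the best Bayesian probability of stabilization is bounded away from zero over priors and initial states, then one deterministic controller is almost surely stable and consistent at every parameter (Theorem VI.1). The law also applies to lower semicontinuous cost targets, including the known-model optimum plus $\varepsilon$.
- (ii) *A risk-averse characterization.* Such a controller exists exactly when the state can be returned to a fixed ball without knowing the parameter, and countably many sets of finite worst-case value at risk cover the parameter space.
- (iii) *Exact scope.* Among Polish parameter spaces, stabilizability of each plant always implies stabilizability of the family exactly when the space is countable. The zero–one law always holds exactly when the space is σ-compact (Theorem VII.1).

The closest structural result is that of Wu and Santhanam [12]. They characterize eventually correct prediction from passive data by countable unions of uniformly predictable classes. Related results are the testing criterion of Dembo and Peres [13], self-optimization over countable classes [14], and the universality of Bayesian mixtures in prediction [15]. Our controller uses the classical ideas of switching through candidates [16] and exploring at sparse times [17]. The new steps derive both a countable cover and a recovery strategy from Bayesian hypotheses alone. We then combine them so that identification can interrupt a stabilizing controller infinitely often.

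Sections II and III give the background and the problem. Section IV treats learning, and Section V treats risk-averse certificates. Section VI states the main theorem and the controller. Section VII gives examples, and Section VIII concludes. The proofs of the theorems are in the appendices.

## II. Background

For $p\in(0,1)$, the *value at risk* of a random variable $Z$ is
$$\operatorname{VaR}^p(Z)=\inf\{z\in\mathbb R:\Pr(Z\le z)\ge p\}.$$

We write $\mathcal P(A)$ for the Borel probability measures on a metric space $A$, with the weak topology. If $A$ is compact, then $\mathcal P(A)$ is compact and metrizable, and its finitely supported members are dense. A space is *σ-compact* if it is a countable union of compact sets.

We use two classical results.

- *Minimax theorem* [19]. Let $K$ be a compact convex set in a Hausdorff topological vector space, and let $Y$ be convex. If $g:K\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_K\inf_Yg=\inf_Y\max_Kg$.
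- *Embedding theorems* [20, Corollary 6.5 and Theorem 7.10]. An uncountable Polish space contains a copy of $\{0,1\}^{\mathbb N}$. A Polish space that is not σ-compact contains a closed copy of $\mathbb N^{\mathbb N}$.

## III. Problem Formulation

The observed state lies in $\mathcal X=\mathbb R^n$, the input in a nonempty closed set $\mathcal U\subseteq\mathbb R^m$, and the unknown parameter in a metric space $(\Theta,d)$. Given the past, $x_{k+1}$ has Lebesgue density $q(\cdot\,;\theta,x_k,u_k)$. We fix an input $u^\circ\in\mathcal U$ and let $B$ be the open unit ball of $\mathcal X$.

**Assumption III.1.**

- (i) The kernel $q$ is strictly positive and jointly continuous in its four arguments.
- (ii) Distinct parameters have distinct kernels.
- (iii) The stage cost $l:\mathcal X\times\mathcal U\to[0,\infty)$ is continuous and has compact sublevel sets.

**Assumption III.2.** The space $\Theta$ is σ-compact.

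Both assumptions hold throughout, except that Theorem VII.1 drops the second.

**Remark.** Condition (i) covers $x_{k+1}=f(x_k,u_k,\theta)+w_k$ for any continuous $f$ and i.i.d. nondegenerate Gaussian noise. Condition (ii) is necessary for consistency. Assumption III.2 covers countable sets, open and closed subsets of $\mathbb R^d$, and nonparametric families such as all Lipschitz drifts under locally uniform convergence.

A *controller* $\mu$ is a sequence of Borel maps $u_k=\mu_k(\xi,x_{0:k})$, where the seed $\xi$ is independent and uniform on $[0,1]$. It is *deterministic* if it ignores $\xi$. One seed supplies countably many independent seeds, so randomized procedures can be concatenated.

Let $P^\mu_{\theta,x}$ be the closed-loop law from $x_0=x$, and let $P^\mu_{\pi,x}$ be the joint law when $\theta$ has prior $\pi$. Define
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}l(x_k,u_k).$$

We fix a lower semicontinuous *target* $c:\Theta\to(0,\infty]$ and seek $J<c(\theta)$. The choice $c\equiv\infty$ is sample-average stability, as in [2]. We use it in place of the convergence to the origin considered in [1], because under a positive density a trajectory with $J<\infty$ almost surely keeps visiting every open set (Lemma A.2).

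**Definition III.1 (Consistent Stabilizability).** A set $A\subseteq\Theta$ is *consistently stabilizable* to the target $c$ if there are one deterministic controller $\mu$ and Borel estimators $\hat\theta_k(x_{0:k})$ such that
$$P^\mu_{\theta,x}\big(J<c(\theta),\ \hat\theta_k\to\theta\big)=1\qquad\text{for all }\theta\in A,\ x\in\mathcal X.$$

**Definition III.2 (Bayesian Capability).** For a nonempty Borel set $A\subseteq\Theta$, let
$$\beta(A)=\inf_{x\in\mathcal X}\ \inf_{\pi\in\mathcal P(A)}\ \sup_\mu\ P^\mu_{\pi,x}\big(J<c(\theta)\big).$$

In Definition III.2 the controller may depend on the prior, and it need not identify anything.

## IV. Bayesian Learning and Consistency

### A. Recovery

An experiment can drive the state far away. We first ask whether it can be brought back.

**Definition IV.1 (Recoverability).** The family is *recoverable* if one controller almost surely reaches $B$ at some time $k\ge1$, for every parameter and initial state.

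**Theorem IV.1 (Recovery from Bayesian Capability).** *If $\Theta$ is a countable union of compact sets $C$ with $\beta(C)>0$, then the family is recoverable.*

*Proof.* See Appendix A.

### B. Consistency

**Theorem IV.2 (Identification Experiments).** *Suppose the family is recoverable.*

- *(i) For each nonempty open $O\subseteq\mathcal X$, one procedure almost surely steers the state into $O$, for every parameter and initial state.*
- *(ii) Let $C\subseteq\Theta$ be nonempty and compact, and let $\varepsilon,\delta>0$. There is an experiment that ignores its initial state and ends almost surely for every $\theta\in\Theta$. It returns a finitely-valued estimate $\hat\theta$ such that $d(\hat\theta,\theta)\le\varepsilon$ with probability at least $1-\delta$, for all $\theta\in C$ and all initial states.*

*Proof.* See Appendix B.

These experiments may have infinite expected cost, so they must be scheduled with care. Doob's argument [21] connects the resulting estimates to the posterior $\pi_k$.

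**Proposition IV.1 (Posterior Consistency).** *Suppose $\hat\theta_k\to\theta$ almost surely under $P^\mu_{\pi_0,x}$. Then $\pi_k\to\delta_\theta$ weakly, $P^\mu_{\theta,x}$-almost surely, for $\pi_0$-almost every $\theta$. At every atom $\theta$ of $\pi_0$, also $\pi_k(\{\theta\})\to1$.*

*Proof.* Up to a null set, $\theta$ is a function of the trajectory. Martingale convergence gives $\pi_k(A)\to\mathbf 1_A(\theta)$ for every Borel set $A$. Apply this to a countable base and to the atoms. ∎

## V. Risk-averse Certificates and Stability

For $r\ge0$, define the largest accumulated excess cost
$$Z_r=\sup_{T\ge1}\sum_{k<T}\big(l(x_k,u_k)-r\big).$$
Then $J<r$ implies $Z_r<\infty$, and $Z_r<\infty$ implies $J\le r$.

**Definition V.1 (Certified Ambiguity Set).** A closed set $F\subseteq\Theta$ is *certified at level* $p\in(0,1)$ if there are $r,D\ge0$ and a controller $\mu$ such that
$$r<c(\theta)\quad\text{and}\quad P^\mu_{\theta,0}(Z_r\le D)\ge p\qquad\text{for all }\theta\in F.\tag{1}$$
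It is *certified* if this holds at some level.

The probability bound in (1) says that the worst-case $\operatorname{VaR}^p(Z_r)$ over $F$ is at most $D$.

**Theorem V.1 (Risk-averse Covering Alternative).** *For a nonempty compact $C\subseteq\Theta$, exactly one of the following holds.*

- *(i) $C$ is a countable union of certified sets.*
- *(ii) Some prior $\pi$ on $C$ satisfies $P^\mu_{\pi,0}(J<c(\theta))=0$ for every controller $\mu$.*

*Proof.* See Appendix C.

**Remark.** Appendix C also shows that certificates are determined by finite problems. For fixed $(r,D,p)$, the probability bound in (1) is feasible exactly when each finite-horizon truncation is feasible on each finite subset of $F$. These are chance-constrained planning problems over history-dependent policies.

## VI. Bayesian Risk-averse Control

### A. The Zero–One Law

**Theorem VI.1 (Joint Consistency and Stability).** *Under Assumptions III.1 and III.2, for any lower semicontinuous target $c:\Theta\to(0,\infty]$, the following are equivalent.*

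- *(i) $\Theta$ is consistently stabilizable.*
- *(ii) $\beta(\Theta)=1$.*
- *(iii) $\beta(\Theta)>0$.*
- *(iv) $\Theta$ is a countable union of compact sets $C$ with $\beta(C)>0$.*
- *(v) The family is recoverable, and $\Theta$ is a countable union of certified sets.*

*When these hold, the sets in (v) can be chosen certified at any prescribed level $p<1$.*

*Proof.* See Appendix D.

**Remark.** The theorem makes the Bayesian method of proving impossibility complete in this setting. Whenever (i) fails, suitable priors and initial states make every controller miss the target with probability arbitrarily close to one.

### B. The Controller

Let $F_1,F_2,\dots$ be a certified cover, with data $(\mu^j,r_j,D_j,p_j)$ as in (1).

A *trial* of $\mu^j$ has a fresh seed $\xi$ and a private record $z_0=0,z_1,\dots,z_s$. It proposes the input $v_s=\mu^j_s(\xi,z_{0:s})$. It is *over budget* if
$$\sum_{t\le s}\big(l(z_t,v_t)-r_j\big)>D_j.$$

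Restarting a trial after each experiment would expose it to failure infinitely often. We therefore suspend it, perform the experiment, and return the plant very close to the last recorded state. The trial then resumes with the experiment omitted from its record.

Appendix D specifies the experiments $E_i$, the finite families of small balls $\mathcal O_i$, and the integers $N_i$ used below.

**Algorithm 1: Certified control with suspended trials.** For episodes $i=1,2,\dots$:

1. Run $E_i$. Let the ambiguity set $\mathcal A_i$ be the closed ball of radius $1/i$ around its estimate. Let $j_i$ be the least $j\le i$ with $F_j\cap\mathcal A_i\ne\emptyset$, or $j_i=i$ if there is none.
2. If no trial is suspended, or if $j_i\ne j_{i-1}$, open a new trial of $\mu^{j_i}$ and discard any previous one.
3. Steer the plant into the first ball of $\mathcal O_i$ that contains the last recorded state $z_s$.
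4. Repeat:
   - If the trial is over budget, discard it and end the episode.
   - Otherwise, if this loop has applied at least $N_i$ inputs and $l(z_s,v_s)\le r_{j_i}+1$, suspend the trial and end the episode.
   - Otherwise, apply $v_s$ and append the observed state to the record.

### C. Consequences

The following corollaries are proved in Appendix E. The first answers the existence question of [1] for sample-average stability.

**Corollary VI.1 (Consistency Can Be Added).**

- *(i) If one controller meets the target almost surely at every parameter from one initial state, then $\Theta$ is consistently stabilizable to the same target.*
- *(ii) Suppose $P^\mu_{\pi_0,x}(J<c(\theta))=1$ for some prior $\pi_0$, controller $\mu$ and state $x$. Then one deterministic controller almost surely gives both $J<c(\theta)$ and $\pi_k\to\delta_\theta$, from every initial state, for $\pi_0$-almost every $\theta$.*

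**Corollary VI.2 (Locality).** *If countably many consistently stabilizable σ-compact sets cover $\Theta$, then $\Theta$ is consistently stabilizable. In particular, it suffices that every parameter have a consistently stabilizable neighborhood.*

Let $J^*(\theta)$ be the infimum of all $r$ such that some controller, from some initial state, achieves $J\le r$ with positive probability on the known plant $\theta$.

**Corollary VI.3 (Near-optimal Cost).** *Suppose $J^*(\theta)<\infty$ for every $\theta$, and let $\varepsilon>0$. Then $J^*+\varepsilon$ is lower semicontinuous, so Theorem VI.1 applies to this target. If $\Theta$ is countable, it is consistently stabilizable to this target, and $\pi_k(\{\theta\})\to1$ almost surely whenever the true parameter has positive prior mass.*

## VII. Examples

**The hypotheses on the parameter space are exact.**

**Theorem VII.1 (Sharpness).** *Let $\Theta$ be Polish and $c\equiv\infty$. Each claim below is realized by a scalar-state system with standard Gaussian noise that satisfies Assumption III.1 and has $J^*(\theta)<\infty$ for all $\theta$.*

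- *(i) If $\Theta$ is uncountable, there is a system with $\beta(\Theta)=0$.*
- *(ii) If $\Theta$ is not σ-compact, there is a system with $\beta(\Theta)=1$ for which no controller almost surely stabilizes every plant.*

*Proof.* See Appendix F.

For $\Theta=[0,1]$, every countable subfamily of the system in (i) is consistently stabilizable, although the whole family is not. Stability guarantees on a dense countable grid therefore need not pass to the continuum.

**Unknown exponent and input gain.** Consider
$$x_{k+1}=a|x_k|^b+gu_k+w_k,\qquad l(x,u)=x^2+|u|^{1/2},$$
with standard Gaussian noise. The unknowns are $a\in\mathbb R\setminus\{0\}$, $b\in\mathbb Q\cap(0,4)$ and $g\in\mathbb Q\setminus\{0\}$.

For known $(b,g)$ and Gaussian $a$, least-squares control keeps the average of $x_k^2$ almost surely bounded [5, Theorem 3.1]. Adding $\zeta|x_k|^b/g$ to the input, with an independent Gaussian $\zeta$, transfers this guarantee to every fixed $a$. The state equation then bounds the average of $|u_k|^{1/2}$.

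Give $(b,g)$ the discrete metric. By Corollaries VI.1 and VI.2, one deterministic controller stabilizes the entire family, estimates $a$ consistently, and eventually identifies $(b,g)$ exactly. For comparison, [8] treats finite sets of exponents under bounded disturbances.

**Almost-sure stability cannot be upgraded to a mean bound.** Let
$$x_{k+1}=\theta e^{x_k^2}+u_k+w_k,\qquad\theta\in\{-1,1\},\qquad l(x,u)=x^2+\log(1+|u|),$$
where the noise has the standard Gaussian density $\gamma$. Exact cancellation shows that $J^*<\infty$, so Corollary VI.3 applies. However, $(u+t)^2+(u-t)^2\ge2t^2$, so every controller satisfies
$$\sum_{\theta=\pm1}\mathbb E_\theta[x_2^2]\ \ge\ \mathbb E_\xi\int2e^{2y^2}\min_{\theta=\pm1}\gamma\big(y-u_0-\theta e^{x_0^2}\big)\,dy=\infty.$$
No risk measure that dominates the expectation gives this stage cost a finite value under both models.

## VIII. Conclusion and Future Work

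Under Assumptions III.1 and III.2, a uniformly positive Bayesian chance of stabilization is equivalent to almost-sure stability and consistency at every parameter. The only obstructions are the failure of recovery and the absence of a countable risk-averse cover.

The cover is obtained nonconstructively, and the controller may have very large transients. Computing covers for structured families and obtaining rates are natural next steps. Degenerate noise, partial observations and exact optimality ($\varepsilon=0$) are not treated here.

## Appendix A: Proof of Theorem IV.1 (Recovery)

By Scheffé's lemma, $(\theta,x,u)\mapsto q(\cdot\,;\theta,x,u)$ is continuous in total variation. We also need two facts about trajectories.

**Lemma A.1.** *If $\mu$ ignores $x_0$ and the event $E$ is determined by $(\xi,x_{1:N})$, then $P^\mu_{\theta,x}(E)$ is continuous in $(\theta,x)$.*

*Proof.* The density of $(\xi,x_{1:N})$ is $\prod_{k<N}q(x_{k+1};\theta,x_k,u_k)$. For fixed $(\xi,x_{1:N})$ the inputs are fixed, so this density is continuous in $(\theta,x_0)$. Apply Scheffé's lemma. ∎

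**Lemma A.2.** *Under any controller, almost surely on $\{J<\infty\}$, the state visits each nonempty open set $O$ infinitely often.*

*Proof.* On this event, $(x_k,u_k)$ visits some compact set $\{l\le M\}$ infinitely often. On that set, the probability of entering $O$ at the next step has a positive minimum. Apply the conditional Borel–Cantelli lemma for integer $M$ and for $O$ in a countable base. ∎

*Proof of the theorem.* Fix a compact $C$ and $p>0$ with $\beta(C)>2p$. Fix $x\in\mathcal X$, and let $\tau$ be the first time $k\ge1$ with $x_k\in B$.

By Lemma A.2, each $\pi\in\mathcal P(C)$ admits a controller $\mu$ and a horizon $N$ with $P^\mu_{\pi,x}(\tau\le N)>2p$. Freezing its argument $x_0$ at $x$, we may assume that $\mu$ ignores $x_0$. Then $g(\theta,y)=P^\mu_{\theta,y}(\tau\le N)$ is continuous by Lemma A.1.

By compactness of $\mathcal P(C)$, finitely many such functions $g_1,\dots,g_S$ satisfy
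$$\max_s\int g_s(\theta,x)\,\pi(d\theta)>2p\qquad\text{for every }\pi\in\mathcal P(C).$$
The minimax theorem gives convex weights $\lambda_s$ with $\sum_s\lambda_sg_s(\theta,x)\ge2p$ on $C$. By continuity and compactness, $\sum_s\lambda_sg_s(\theta,y)>p$ for all $\theta\in C$ and all $y$ in a neighborhood of $x$.

Countably many of these neighborhoods cover $\mathcal X$. From any state, select the first one containing it, draw a controller with the corresponding weights, and run it for its horizon. This Borel procedure $R_C$ always ends. If $\theta\in C$, it visits $B$ with probability greater than $p$.

Now run the procedures $R_C$ in a sequence in which each member of the countable cover appears infinitely often. For every $\theta$, infinitely many rounds have conditional success probability above a fixed positive number. Hence $B$ is reached almost surely. ∎

## Appendix B: Proof of Theorem IV.2 (Identification Experiments)

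(i) Recover to $B$, apply $u^\circ$, and stop if the next state lies in $O$. Otherwise repeat. Each round succeeds with conditional probability at least $\min_{|x|\le1}\int_Oq(x';\theta,x,u^\circ)\,dx'>0$.

(ii) Enumerate the triples $(z_s,v_s,I_s)$, where $z_s$ and $v_s$ range over countable dense subsets of $\mathcal X$ and $\mathcal U$, and $I_s$ ranges over rational boxes. Put
$$\phi_s(\theta)=\int_{I_s}q(x';\theta,z_s,v_s)\,dx'.$$
These functions are continuous, and they separate parameters by Assumption III.1. By compactness, there are $S$ and $\eta>0$ such that $\phi=(\phi_1,\dots,\phi_S)$ satisfies
$$\theta,\theta'\in C,\quad\|\phi(\theta)-\phi(\theta')\|_\infty\le5\eta\quad\Longrightarrow\quad d(\theta,\theta')\le\varepsilon.\tag{2}$$

Choose balls $O_s\ni z_s$ such that replacing $z_s$ by any $x\in O_s$ changes $\phi_s(\theta)$ by at most $\eta$, uniformly over $\theta\in C$.

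The experiment first applies $u^\circ$, so that it need not use its initial state. Then, for each $s\le S$, it repeats the following $L$ times: steer into $O_s$, apply $v_s$, and record whether the next state lies in $I_s$. By (i), it ends almost surely for every $\theta\in\Theta$.

Let $\hat\phi$ be the vector of recorded frequencies. The indicators minus their conditional means are martingale differences with variance at most $1/4$. For $\theta\in C$, Chebyshev's inequality gives
$$\Pr\big(\|\hat\phi-\phi(\theta)\|_\infty>2\eta\big)\le\frac{S}{4L\eta^2},$$
which is at most $\delta$ for large $L$.

Take a finite subset of $C$ whose image is $\eta$-dense in $\phi(C)$. Let $\hat\theta$ minimize $\|\phi(\cdot)-\hat\phi\|_\infty$ over it. Outside the exceptional event the minimum is at most $3\eta$, so $\|\phi(\hat\theta)-\phi(\theta)\|_\infty\le5\eta$. Apply (2). ∎

## Appendix C: Proof of Theorem V.1 (Covering Alternative)

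The first lemma is a form of the compactness of policies [18].

**Lemma C.1.** *Fix $r,D\ge0$. There are a compact convex metrizable set $\mathcal Q$ and a function $\Psi:\Theta\times\mathcal Q\to[0,1]$, affine in $Q$, with the following properties.*

- *(a) For every controller $\mu$, some $Q$ satisfies $\Psi(\theta,Q)=P^\mu_{\theta,0}(Z_r\le D)$ for all $\theta$.*
- *(b) For every $Q$, some controller $\mu$ satisfies $P^\mu_{\theta,0}(Z_r\le D)\ge\Psi(\theta,Q)$ for all $\theta$.*
- *(c) For compact $G\subseteq C$, the map $(\pi,Q)\mapsto\int_G\Psi(\theta,Q)\,\pi(d\theta)$ is upper semicontinuous on $\mathcal P(C)\times\mathcal Q$.*

*Proof.* Compactify $\mathcal U$ by adding a point $\infty$. Let $\mathcal Q$ be the set of laws of sequences $(x_k,u_k)$ with $x_0=0$ and $u_k\in\mathcal U\cup\{\infty\}$, under which each $x_{k+1}$ is independent of $(x_{0:k},u_{0:k})$ and has the standard Gaussian density $\gamma$. These constraints are linear and weakly closed, and all coordinates are uniformly tight. Thus $\mathcal Q$ is convex and compact.

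Let $S_T\subseteq(\mathcal X\times\mathcal U)^{T+1}$ be the set on which
$$\sum_{k\le s}\big(l(x_k,u_k)-r\big)\le D\qquad\text{for all }s\le T.$$
It is compact by Assumption III.1(iii). Define
$$\Psi_T(\theta,Q)=\int_{S_T}\prod_{k<T}\frac{q(x_{k+1};\theta,x_k,u_k)}{\gamma(x_{k+1})}\,dQ.$$

The conditional laws of the inputs under $Q$ define a randomized controller that issues symbols in $\mathcal U\cup\{\infty\}$. Let it apply $u^\circ$ whenever it issues $\infty$. By change of measure, $\Psi_T(\theta,Q)$ is the probability, under plant $\theta$, that the states and symbols up to time $T$ lie in $S_T$. Hence $\Psi_T$ decreases to a limit $\Psi\in[0,1]$ that is affine in $Q$ and satisfies (b).

Feeding independent Gaussian states to a given controller yields a law $Q$ that satisfies (a).

The likelihood ratio is continuous and bounded on the compact set $G\times S_T$, so its extension by zero is bounded and upper semicontinuous. This proves (c) for $\Psi_T$. A decreasing limit preserves upper semicontinuity. ∎

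In particular, the sets $\{Q:\Psi_T(\theta,Q)\ge p\}$ are compact and decrease with $T$. The finite intersection property proves the remark in Section V.

*Proof of the theorem.* If (i) holds, every prior gives positive mass to some certified set, so (ii) fails. Suppose now that (i) fails.

**A set with no certified piece.** Take the union of all relatively open subsets of $C$ that are covered by countably many certified sets. By second countability, this union is itself so covered. Since closed subsets of certified sets are certified, its complement $\Gamma$ in $C$ is nonempty. It is also compact.

No nonempty relatively open subset of $\Gamma$ lies in a certified set. Indeed, if $W$ is open in $C$ and $W\cap\Gamma$ lies in one, then $W$ is countably covered and so misses $\Gamma$.

**Bayesian values.** For each rational $r\ge0$, write the relatively open set $C\cap\{c>r\}$ as a countable union of compact sets $G$. For each such pair $(r,G)$ and each $D\in\mathbb N$, define
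$$V_{r,D,G}(\pi)=\max_{Q\in\mathcal Q}\int_G\Psi(\theta,Q)\,\pi(d\theta),\qquad\pi\in\mathcal P(\Gamma).$$
Each of these countably many functions $V$ is convex. Each is upper semicontinuous by Lemma C.1(c) and compactness of $\mathcal Q$.

We claim that the closed set $\{V\ge p\}$ has empty interior for every $p\in(0,1)$. Otherwise its interior contains a finitely supported prior $\sum_sa_s\delta_{\theta_s}$ with all $a_s>0$. Take sufficiently small relatively open neighborhoods $W_s\subseteq\Gamma$ of the $\theta_s$. Then all finitely supported priors $\pi^s$ on $W_s$ satisfy
$$p\le V\Big(\sum_sa_s\pi^s\Big)\le\sum_sa_sV(\pi^s).$$

Taking the infimum over each $\pi^s$ separately, we find an $s$ such that $V\ge p$ on all finitely supported priors on $W_s$. The minimax theorem gives one $Q$ with
$$\mathbf 1_G(\theta)\,\Psi(\theta,Q)\ge p\qquad\text{for all }\theta\in W_s.$$
The set $\{\theta\in G:\Psi(\theta,Q)\ge p\}$ is closed by Lemma C.1(c), applied to point masses, and certified by Lemma C.1(b). It contains $W_s$, a contradiction.

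**A prior that defeats every controller.** By Baire's theorem, some $\pi\in\mathcal P(\Gamma)$ satisfies $V_{r,D,G}(\pi)=0$ for all $(r,D,G)$. If $\theta\in C$ and $J<c(\theta)$, then $\theta\in G$ and $Z_r\le D$ for one of these triples. By Lemma C.1(a), every controller therefore satisfies
$$P^\mu_{\pi,0}\big(J<c(\theta)\big)\le\sum_{r,D,G}V_{r,D,G}(\pi)=0.\qquad∎$$

## Appendix D: Proof of Theorem VI.1 (Joint Consistency and Stability)

The implications (i)⇒(ii)⇒(iii) are immediate. Since $\beta(C)\ge\beta(\Theta)$ for $C\subseteq\Theta$, (iii) implies (iv). Theorems IV.1 and V.1 give (iv)⇒(v).

For the last assertion of the theorem, let $\mu$ be the controller in (i). Consider the sets
$$\{\theta\in G:P^\mu_{\theta,0}(Z_r\le D)\ge p\},$$
where $r$ is rational, $D\in\mathbb N$, and $G$ ranges over a countable compact cover of $\{c>r\}$. They are closed by Lemma C.1. They cover $\Theta$, because the events $\{Z_r\le D\}$ increase to $\{J<c(\theta)\}$ as $r\uparrow c(\theta)$ and $D\to\infty$.

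It remains to prove (v)⇒(i).

**Design constants.** Choose nonempty compact sets $\Theta_i$ increasing to $\Theta$. Let $E_i$ be the experiment of Theorem IV.2 for $\Theta_i$, with accuracy $1/i$ and error probability $2^{-i}$. Put
$$K_i=\Big\{(z,v):l(z,v)\le1+\max_{j\le i}(r_j+D_j)\Big\}.$$
Let $X_i$ consist of $0$ and the projection of $K_i$ onto $\mathcal X$. Both sets are compact.

Choose $\delta_i>0$ such that, for $\theta\in\Theta_i$, $(z,v)\in K_i$ and $|x-z|<2\delta_i$,
$$\|q(\cdot\,;\theta,x,v)-q(\cdot\,;\theta,z,v)\|_1\le2^{-i},\qquad|l(x,v)-l(z,v)|\le2^{-i}.\tag{3}$$
Let $\mathcal O_i$ be a finite cover of $X_i$ by open balls of radius $\delta_i$.

There is a positive integer $M_i$ such that, for all $\theta\in\Theta_i$, $x\in X_i$ and $O\in\mathcal O_i$,
$$\Pr\big(\text{running }E_i\text{ from }x\text{ and then steering into }O\text{ costs more than }M_i\big)\le2^{-i}.\tag{4}$$
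To see this, consider the probability that the procedure ends within $M$ steps and costs at most $M$ after its first step. By Lemma A.1 it is continuous in $(\theta,x)$, and it increases to one as $M\to\infty$. Dini's theorem makes the convergence uniform on $\Theta_i\times X_i$. The first cost $l(x,u^\circ)$ is bounded on $X_i$.

Set $N_i=i(M_1+\dots+M_{i+1})$. We now analyze Algorithm 1 for a fixed parameter $\theta$ and initial state.

**Every episode ends.** Steps 1 and 3 end almost surely by Theorem IV.2. Step 3 is well defined, because the last recorded state is either $0$ or comes from a suspended pair in $K_{i-1}$. A trial that never goes over budget has $l(z_s,v_s)\le r_{j_i}+1$ infinitely often, so Step 4 ends as well.

At the first input of Step 4 in episode $i$, we have $(z_s,v_s)\in K_i$, and the actual state is within $2\delta_i$ of $z_s$. At all later inputs of that step, the actual state equals $z_s$.

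**The estimate converges and the index settles.** Let $j$ be the least index with $\theta\in F_j$. Since certified sets are closed, we can choose $i_0\ge j$ such that
$$\theta\in\Theta_{i_0},\qquad d(\theta,F_{j'})>2/i_0\ \text{ for }j'<j,\qquad\sum_{i\ge i_0}2^{-i}\le p_j/2.$$
By Borel–Cantelli, the estimate from $E_i$ is almost surely within $1/i$ of $\theta$ for all large $i$. Thus the most recent estimate converges to $\theta$, and $j_i=j$ eventually.

**Only finitely many trials are opened.** Let $h(\xi,z_{0:s})$ be the probability that $Z_{r_j}\le D_j$ when the record is continued by the uninterrupted closed loop of $\mu^j$ and plant $\theta$. Then $0\le h\le1$, $h$ vanishes on records that are over budget, and
$$h(\xi,z_{0:s})=\int h(\xi,z_{0:s},z')\,q(z';\theta,z_s,v_s)\,dz'.\tag{5}$$

Consider a trial of $\mu^j$ opened in an episode numbered at least $i_0$, and condition on the past before its seed is drawn. Let $H_t$ be the value of $h$ on its record $t$ time steps later. The record is frozen outside Step 4 and after the trial is discarded.

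By (1), $\mathbb EH_0\ge p_j$. By (5), the conditional mean increment of $H_t$ is zero, except at the trial's first input in each episode $i$. There it is at least $-2^{-i}$, by (3). Hence $\mathbb EH_t\ge p_j/2$ for all $t$. The trial therefore goes over budget with conditional probability at most $1-p_j/2$.

Fix $i_1\ge i_0$. The probability that the first $N$ trials opened from episode $i_1$ onward all use $\mu^j$ and all go over budget is at most $(1-p_j/2)^N$. If $j_i=j$ for all $i\ge i_1$ and infinitely many trials are opened, this happens for every $N$. That event is therefore null. Taking the union over $i_1$, there is almost surely a last trial. It uses $\mu^j$ and never goes over budget.

**The target is met.** All sufficiently late episodes end by suspending the last trial. Each late episode $i$ thus starts in $X_i$, and its return ball is determined at its start.

By (4), for $i\ge i_0$, the probability that episode $i$ resumes a suspended trial after spending more than $M_i$ in Steps 1–3 is at most $2^{-i}$. Almost surely this occurs only finitely often.

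A time $T$ in a late episode $i$ satisfies
$$T\ge N_{i-1}=(i-1)(M_1+\dots+M_i).$$
By its budget and (3), the actual cost of the last trial up to time $T$ is at most $r_jT+D_j+1$. Consequently, for an almost surely finite constant $C_0$,
$$\sum_{k<T}l(x_k,u_k)\le C_0+\frac{T}{i-1}+r_jT.$$
Thus $J\le r_j<c(\theta)$ almost surely.

**Randomization can be removed.** We have shown that the randomized controller succeeds from every initial state. For each $\theta$, Fubini's theorem shows that it succeeds almost surely for Lebesgue-almost every pair $(\xi,x)$ of seed and initial state.

Apply $u^\circ$ at times $0$ and $1$. Then start Algorithm 1 from $x_2$, using as seed the fractional part of the first coordinate of $x_1$. Under every $\theta$, this pair has an absolutely continuous law. The resulting deterministic controller proves (i). ∎

## Appendix E: Proofs of the Corollaries

**Corollary VI.1.** Freeze the controller's argument $x_0$ at the given state. By positivity, the laws of $(\xi,x_1)$ from different initial states are equivalent. The conditional law of the later trajectory is the same, and $J$ does not depend on the first cost. Hence almost-sure success at $\theta$ from one initial state implies it from all. In case (i) this gives $\beta(\Theta)=1$.

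In case (ii), the Borel set of parameters at which the controller succeeds almost surely has full prior measure. By inner regularity it contains a σ-compact set of full measure. Apply (i) to that set, and then Proposition IV.1. ∎

**Corollary VI.2.** Every nonempty compact subset of a consistently stabilizable set has $\beta=1$, so Theorem VI.1(iv) holds. For the local statement, open subsets of $\Theta$ are σ-compact, and every open cover has a countable subcover. ∎

**Corollary VI.3.** We use the standard occupation-measure argument (cf. [22]). Let $\mathcal M_\theta$ be the set of probability measures $\nu$ on $\mathcal X\times\mathcal U$ such that
$$\int g(x)\,d\nu=\iint g(x')\,q(x';\theta,x,u)\,dx'\,d\nu\tag{6}$$
for all bounded continuous $g$. Put $m(\theta)=\inf_{\nu\in\mathcal M_\theta}\int l\,d\nu$.

Measures of bounded cost are tight, and (6) passes to joint limits of $(\theta,\nu)$. Therefore $m$ is lower semicontinuous, and the infimum is attained when finite.

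Under any controller, the empirical measures of $(x_k,u_k)$ are tight on $\{J<\infty\}$. The martingale strong law, applied to a countable determining family of functions $g$, shows that their limit points almost surely lie in $\mathcal M_\theta$. Hence $J\ge m(\theta)$ almost surely.

Conversely, disintegrate a minimizer as $\nu_{\mathcal X}(dx)\kappa(du\mid x)$. Under the feedback $\kappa$ and the initial law $\nu_{\mathcal X}$, the process is stationary. Birkhoff's theorem gives $\mathbb EJ=m(\theta)$, so $J=m(\theta)$ almost surely. Since $\nu_{\mathcal X}$ has a positive density and $x_1$ always has a density, the same holds from every initial state.

Thus $J^*=m$, and every singleton has $\beta=1$ for the target $J^*+\varepsilon$. For countable $\Theta$, apply Theorem VI.1(iv) and Proposition IV.1. ∎

## Appendix F: Proof of Theorem VII.1 (Sharpness)

**The systems.** In case (i), choose a copy of $\{0,1\}^{\mathbb N}$ in $\Theta$. In case (ii), choose a closed copy of $\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$, which is homeomorphic to $\mathbb N^{\mathbb N}$.

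On the copy, let $s(\theta)\in[0,1]$ be the number with the given binary digits. In case (ii), let $a_0(\theta),a_1(\theta),\dots$ be the integer coordinates. By Tietze's theorem, these extend to continuous functions $s:\Theta\to[0,1]$ and $a_k:\Theta\to[0,\infty)$. Let $a_\theta(x)$ equal $a_k(\theta)$ at $|x|=k$ and be linear in between.

Take a dense sequence $(\theta_i)_{i\ge1}$. Define $g_\theta$ on $[0,1]$ by linear interpolation of
$$g_\theta(0)=s(\theta),\qquad g_\theta(1/i)=s(\theta)+2^{-i}\min\{1,d(\theta,\theta_i)\}.$$
This function is jointly continuous, and $g_\theta$ determines $\theta$.

In case (ii), take $u=(u^{(1)},u^{(2)},u^{(3)})\in[0,1]^2\times[0,\infty)$, the cost $l=x^2+|u|^2$, and
$$\chi_k=\min\Big\{1,\ \big(x_k^2|u_k^{(1)}-s(\theta)|-1\big)_+,\ \big(a_\theta(x_k)-u_k^{(3)}\big)_+\Big\},$$
$$x_{k+1}=2\chi_kx_k+(1-\chi_k)\,g_\theta(u_k^{(2)})+w_k.$$
In case (i), delete $u^{(3)}$ and the last entry of the minimum.

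At $x_k=0$ the drift is $g_\theta(u^{(2)}_k)$, so distinct parameters have distinct kernels and Assumption III.1 holds. The input with $u^{(1)}=s(\theta)$ and all other coordinates zero gives $x_{k+1}=s(\theta)+w_k$. Thus $J^*(\theta)<\infty$.

**Escape.** Fix a controller and $x_0=R\ge4$. Define $y_0=R$ and $y_{k+1}=2y_k+w_k$, and let $v_k=\mu_k(\xi,y_{0:k})$. The law of $(y,v)$ does not depend on $\theta$.

If $w_k\ge-\frac12(3/2)^kR$ for all $k$, then $y_k\ge(3/2)^kR$ for all $k$. By Chebyshev's inequality, this condition fails with probability at most
$$\sum_{k\ge0}\frac4{R^2}\Big(\frac49\Big)^k=\frac{36}{5R^2}.$$

Draw the binary digits independently and fairly, so that $s$ is uniform. Given $(\xi,w)$, the inequality $y_k^2|v_k^{(1)}-s|<2$ has probability at most $4/y_k^2$. On the event above, these probabilities also sum to at most $36/(5R^2)$.

In case (ii), choose in addition nondecreasing integer coordinates $a_k$ with
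$$\Pr\big(v_k^{(3)}+1>a_k\big)\le2^{-k-2}R^{-2}.$$
On the event above, $y_k\ge k$ and hence $a_\theta(y_k)\ge a_k$.

Outside an event of probability at most $15/R^2$, induction now gives $\chi_k=1$ and $x_k=y_k$ for all $k$, so $J=\infty$. In case (i) the prior does not depend on the controller, and letting $R\to\infty$ gives $\beta(\Theta)=0$. In case (ii), every controller fails with positive probability at some parameter.

**Bayesian capability in case (ii).** Fix a prior $\pi$, an initial state and $\delta>0$. Since $\Theta$ is Polish, some compact $C$ has $\pi(C)>1-\delta$.

Always take $u^{(2)}=0$. Before a time $T$, take $u^{(1)}=0$ and $u_k^{(3)}=\max_{\theta\in C}a_\theta(x_k)$, which forces $\chi_k=0$ for $\theta\in C$. From time $T$ onward, take $u^{(3)}=0$, and let $u_k^{(1)}$ be the mean of $x_1,\dots,x_k$ clipped to $[0,1]$.

As long as $\chi$ has vanished, $x_k=s(\theta)+w_{k-1}$. For $k\ge T$ we then have
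$$x_k^2\,|u_k^{(1)}-s(\theta)|\le(1+|w_{k-1}|)^2\,\Big|\frac1k\sum_{t<k}w_t\Big|.$$
The right side tends to zero almost surely, by Gaussian tail bounds and Borel–Cantelli. For large $T$, with probability at least $1-\delta$ it is at most one for all $k\ge T$. In that case $\chi_k=0$ forever and $J<\infty$ almost surely.

The probability of stability is thus at least $(1-\delta)^2$. Since $\delta$ is arbitrary, $\beta(\Theta)=1$. ∎
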